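\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\overline{\Sigma}}
\newcommand{\bs}{\overline{\sigma}}
\newcommand{\bl}{\overline{\lambda}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Per-Sample Robustness Is Not Average Robustness, But It Is Close:\\
Sharp Bounds on the Robustly Learned Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ilyas et al.\ describe the effect of adversarial training on a Gaussian model by a closed form for the learned covariance. Their formula solves a relaxation, in which the $\ell_2$ budget is enforced only on average. We analyze the original problem, in which it is enforced on every sample, for every dimension, covariance and budget. We show that the worst-case relative error of the closed form is $(1+o(1))\sqrt{\log R/(2R)}$, where $R$ is an explicit effective rank. Both the rate and the constant are optimal. In robust log-likelihood, the closed form never loses more than $1/8$ of a nat, whatever the dimension. Finally, we prove that the exact solution contracts every ratio of distinct eigenvalues. It follows that robust training aligns the gradient with the inter-class direction at least as well as standard training for every mean vector, and strictly better unless the two are already parallel.
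\end{abstract}

\section{Introduction}

Adversarial training~\cite{madry} minimizes the loss that remains after each input has been perturbed within a small ball. To explain what this procedure learns, Ilyas et al.~\cite{ilyas} study maximum likelihood classification of two Gaussians. Their central theorem~\cite[Theorem~2]{ilyas} says that, for a sufficiently small budget $\eps$, the robust learner recovers the true mean and replaces the true covariance $\Sigma_*$ by
\[
\tfrac12\Sigma_*+\tfrac1\lambda I+\sqrt{\tfrac1\lambda\Sigma_*+\tfrac14\Sigma_*^2}
\]
for a scalar $\lambda$. The inverse of this matrix is the Wasserstein shrinkage estimator of Nguyen, Kuhn and Mohajerin Esfahani~\cite{nguyen}, whose analysis covers all budgets.

Both results concern an adversary that may move budget from one sample to another. The adversary of adversarial training cannot do this. Its Lagrange multiplier is therefore a random variable, and for a low-variance (non-robust) feature this variable lies near a pole of the optimal perturbation. Concentration of the perturbation norm does not by itself control the learned parameters. To our knowledge, no bound on the discrepancy that is uniform in the dimension and the budget was known.

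We provide such bounds. Their content is that:
\begin{center}
\em The accuracy of the closed form is governed by the effective rank of the learned precision matrix.
\end{center}
For the unrelaxed problem, with no restriction on the budget or the spectrum, we prove:
\begin{enumerate}
\item {\bf A sharp form of the learned parameters (Theorem~\ref{thm:main}).} The formula above is exact once $\lambda$ is replaced by a matrix. This matrix equals the relaxed multiplier up to a relative error of $\sqrt{\log R/(2R)}+O(R^{-1/2})$, and the leading term cannot be improved.
\item {\bf A dimension-free relaxation gap (Theorem~\ref{thm:gap}).} The optimal losses of the two problems differ by at most $1/8$. As $R\to\infty$, the largest possible difference tends to exactly $1/16$.
\item {\bf Gradient alignment for every mean (Theorem~\ref{thm:align}).} Theorem~3 of~\cite{ilyas} compares worst cases over the mean, for the relaxed problem. We make the comparison for each mean separately, for the original problem.
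\end{enumerate}

\section{The Per-Sample Model}
\label{sec:model}

\paragraph{Setup.} As in~\cite{ilyas}, the label $y$ is uniform on $\{\pm1\}$, and $x\sim\N(y\mu_*,\Sigma_*)$ in $\mathbb{R}^d$ with $\Sigma_*\succ0$. The learner chooses $\mu\in\mathbb{R}^d$ and $\Sigma\succ0$, and predicts $\operatorname{sign}(x^\top\Sigma^{-1}\mu)$. We write
\[
\ell(x;\mu,\Sigma)=\tfrac12(x-\mu)^\top\Sigma^{-1}(x-\mu)+\tfrac12\log\det(2\pi\Sigma).
\]

\paragraph{Robust training.} For $\eps>0$, the robust parameters $(\mu_r,\Sigma_r)$ minimize
\begin{equation}\label{eq:exact}
\Loss(\mu,\Sigma)=\E\Big[\max_{\|\delta\|_2\le\eps}\ell(x+\delta;y\mu,\Sigma)\Big].
\end{equation}
We do not require $\Sigma$ to be diagonal in any basis.

\paragraph{The relaxation.} The relaxed adversary may use any random $\delta$ with $\E\|\delta\|_2^2\le\eps^2$. The optimal parameters against it are $(\mu_*,\bS)$, where
\begin{equation}\label{eq:closed}
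\bS=\tfrac12\Sigma_*+\bl^{-1}I+\sqrt{\bl^{-1}\Sigma_*+\tfrac14\Sigma_*^2},
\qquad \tr\bS^{-1}=\bl^2\eps^2 .
\end{equation}
The second equation determines $\bl>0$ uniquely. This is the solution found in~\cite{nguyen,ilyas}.

\paragraph{Effective rank.} Our bounds are stated in terms of
\[
R=\frac{(\tr\bS^{-1})^2}{\tr\bS^{-2}}\in[1,d],
\]
which is computed from $(\Sigma_*,\eps)$ by solving one scalar equation. If $\kappa$ is the condition number of $\Sigma_*$, then (Appendix~\ref{app:setup})
\begin{equation}\label{eq:rank}
R\ \ge\ d\cdot\max\Big\{\frac1\kappa,\ \frac{\eps}{\eps+\sqrt{\tr\Sigma_*}}\Big\}.
\end{equation}
Thus $R$ is of order $d$ when the data are well conditioned. It is also of order $d$, for any spectrum, when $\eps$ is a fixed fraction of the typical norm of the noise.

\section{A Characterization of Robust Gaussian Learning}
\label{sec:results}

We state the results here and prove them in Appendix~\ref{app:proofs}. Throughout, $C$ and $c$ are positive absolute constants whose values may change from line to line.

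\paragraph{(1) The learned parameters.} Our main result is the counterpart of~\cite[Theorem~2]{ilyas} for problem~\eqref{eq:exact}.

\begin{theorem}[Robustly learned parameters, without relaxation]\label{thm:main}
For every $d$, $\mu_*$, $\Sigma_*\succ0$ and $\eps>0$, the loss~\eqref{eq:exact} has a unique minimizer. It satisfies $\mu_r=\mu_*$ and
\[
\Sigma_r=\tfrac12\Sigma_*+\Lambda^{-1}+\sqrt{\Lambda^{-1}\Sigma_*+\tfrac14\Sigma_*^2},
\]
where $\Lambda\succ0$ commutes with $\Sigma_*$. Moreover,
\begin{align}
\Big(1-\sqrt{\tfrac{\log R}{2R}}-\tfrac{C}{\sqrt R}\Big)\bl I\ \preceq\ &\Lambda\ \preceq\ \Big(1+\tfrac{C}{\sqrt R}\Big)\bl I,\label{eq:Lambda}\\
\Big(1-\tfrac{C}{\sqrt R}\Big)\bS\ \preceq\ &\Sigma_r\preceq\ \Big(1+\sqrt{\tfrac{\log R}{2R}}+\tfrac{C}{\sqrt R}\Big)\bS.\label{eq:Sigma}
\end{align}
The leading error term is optimal: as $n\to\infty$,
\begin{equation}\label{eq:sharp}
\sup_{(d,\Sigma_*,\eps):\,R\ge n}\big\|\bS^{-1}\Sigma_r-I\big\|_{\mathrm{op}}=(1+o(1))\sqrt{\frac{\log n}{2n}}.
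\end{equation}
\end{theorem}

The bound on $\Lambda$ remains informative as $\eps\to0$, when $\Sigma_r$ and $\bS$ are both trivially close to $\Sigma_*$.

The logarithm is caused by non-robust features. In our extremal example, one feature has variance of order $1/d$ and the others have constant variance. On rare samples the other features are unusually small, which leaves the adversary a large amount of budget to spend on the non-robust one. The learner must inflate the variance of that feature until such samples no longer dominate its loss.

The effective rank cannot be replaced by the dimension. In every dimension there is an instance for which $\bS^{-1}\Sigma_r$ has an eigenvalue below $0.9$ (Appendix~\ref{app:examples}).

\paragraph{(2) The cost of the relaxation.} The loss is a sum over $d$ features, so one might expect the errors to accumulate. In fact their total is bounded.

\begin{theorem}[Dimension-free gap]\label{thm:gap}
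The optimal relaxed loss exceeds the optimal value of~\eqref{eq:exact} by $\Gamma=\frac12\log(\det\bS/\det\Sigma_r)$. For every instance,
\[
\mathrm{KL}\big(\N(\mu_r,\Sigma_r)\,\|\,\N(\mu_*,\bS)\big)
\le \Loss(\mu_*,\bS)-\Loss(\mu_r,\Sigma_r)
\le\Gamma\le\min\Big\{\frac18,\ \frac1{16}+\frac C{\sqrt R}\Big\}.
\]
For $\Sigma_*=I$ and $\eps=\sqrt d$, we have $R=d$ and $\Gamma\to1/16$ as $d\to\infty$.
\end{theorem}

\paragraph{(3) Gradient alignment.} An approximation cannot determine how two nearly equal eigenvalues compare. For this we work directly with the exact solution. The gradient of the score $x^\top\Sigma^{-1}\mu$ is $\Sigma^{-1}\mu$, and the direction between the classes is $\mu_*$.

\begin{theorem}[Contraction and alignment]\label{thm:align}
Let $\eps>0$, and let $s_i$ and $\sigma_i$ be the eigenvalues of $\Sigma_*$ and $\Sigma_r$ in a common eigenbasis. Then $\sigma_i>s_i$, and
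\[
s_i<s_j\quad\Longrightarrow\quad 1<\frac{\sigma_j}{\sigma_i}<\frac{s_j}{s_i}.
\]
Furthermore, for every $\mu_*\ne0$,
\[
\frac{\langle\mu_*,\Sigma_r^{-1}\mu_*\rangle}{\|\mu_*\|\,\|\Sigma_r^{-1}\mu_*\|}
\ \ge\
\frac{\langle\mu_*,\Sigma_*^{-1}\mu_*\rangle}{\|\mu_*\|\,\|\Sigma_*^{-1}\mu_*\|},
\]
with equality if and only if $\mu_*$ is an eigenvector of $\Sigma_*$.
\end{theorem}

\paragraph{Discussion.} These results confirm, for the adversary used in adversarial training, the thesis of~\cite{ilyas} that robust learning pulls the metric of the data toward that of the adversary. They also correct the suggestion made there that the relaxation becomes exact exponentially fast in $d$. The relative error in the covariance can be of order $1/d$ for isotropic data, of order $\sqrt{\log d/d}$ with one non-robust feature, and of constant order when $R$ is bounded.

\section{Related Work}

The closest earlier results are those of Ilyas et al.~\cite{ilyas} and Nguyen et al.~\cite{nguyen}, both for the relaxed problem. Xie~\cite{xie} studies the per-sample problem and derives small-budget expansions and limit laws in fixed dimension. Appendix~\ref{app:relation} compares our results with these three works. Yue et al.~\cite{yue} derive spectral shrinkage from other ambiguity sets, under a Frobenius loss. Per-sample perturbations correspond to a type-$\infty$ Wasserstein ball~\cite{staib}, so Theorems~\ref{thm:main} and~\ref{thm:gap} can be read as a comparison between type-$\infty$ and type-$2$ robust likelihood.

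Our proofs use several classical tools: the optimality conditions of the trust-region problem~\cite{more}, Danskin's theorem~\cite{danskin} (used for the relaxation in~\cite{ilyas}), and the lower tail bound of Laurent and Massart~\cite{laurent}. The step from eigenvalue ratios to angles is a weighted case of the monotonicity of ratios of means~\cite{marshall}.

\section{Conclusion}

We have determined the worst-case accuracy of the closed form for robust Gaussian learning, including its leading constant, and shown that its excess loss is bounded in every dimension. Two questions remain open. The best constant in Theorem~\ref{thm:gap} that is valid for all $R$ lies in $[1/16,1/8]$, and we have identified it only in the limit $R\to\infty$. Also, Theorem~\ref{thm:align} compares a positive budget with no budget; we have not shown that alignment is monotone in $\eps$.

\appendix

\section{Connections to Earlier Analyses}
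\label{app:relation}

\paragraph{Average budgets.} Theorem~2 of~\cite{ilyas} assumes a small budget, a diagonal learned covariance, and a diagonal linear adversary constrained in mean square. Nguyen et al.~\cite{nguyen} solve the mean-square problem for every radius. They show that its solution preserves the order of the eigenvalues and improves the condition number. We claim no novelty for~\eqref{eq:closed} or for these properties of it. Their proofs rest on the explicit formula, which is not available for~\eqref{eq:exact}.

\paragraph{A single multiplier.} Theorem~2.3 of~\cite{xie} states that the per-sample and Wasserstein problems are equivalent for empirical distributions. The reformulation behind it uses one multiplier for all samples, which in general gives only an upper bound. For $d=1$ and mean zero, the two learned variances are $\E(|x|+\eps)^2$ and $(\sqrt{\E x^2}+\eps)^2$, and these agree only if $|x|$ is constant. We do not use that statement.

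\paragraph{Alignment beyond the plane.} Kim et al.~\cite{kim} observed improved alignment experimentally for two Gaussians in the plane. Ilyas et al.\ prove a worst-case version, and remark in their Appendix~A that the observation itself does not extend to higher dimensions. For robust maximum likelihood, Theorem~\ref{thm:align} shows that it does.

\section{Gaussian Likelihood under a Per-Sample Adversary}
\label{app:proofs}

\subsection{Setup}
\label{app:setup}

Rotate so that $\Sigma_*=\diag(s_1,\dots,s_d)$. Put $v=yx-\mu_*$, so that $v_i=\sqrt{s_i}\,g_i$ with $g\sim\N(0,I)$. For $1\le i\le d$, let $\E_i[\,\cdot\,]=\E[g_i^2\,\cdot\,]$, and let $\Prob_i$ be the corresponding probability measure. We also write $\E_0=\E$ and $\Prob_0=\Prob$.

\paragraph{The scalar formula.} For $s,\xi>0$, define
\[
\Phi(s,\xi)=\frac s2+\frac1\xi+\sqrt{\frac s\xi+\frac{s^2}4},
\qquad
\psi(s,\xi)=\big(\sqrt{\Phi(s,\xi)}-\sqrt s\big)^2 .
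\]
Then $\Phi(s,\xi)$ is the unique $\sigma>s$ with $\sigma-\sqrt{\sigma s}=1/\xi$, and so $\psi=1/(\xi^2\Phi)$. As functions of $\xi$,
\begin{equation}\label{eq:mono}
\Phi,\ \xi\psi\ \text{ and }\ \psi\ \text{ strictly decrease},\qquad \xi\Phi\ \text{ and }\ \xi^2\psi\ \text{ strictly increase}.
\end{equation}
The equation for $\bl$ reads $\sum_i\psi(s_i,\bl)=\eps^2$. It has exactly one solution, since $\psi$ decreases from $\infty$ to $0$.

\paragraph{Notation for the relaxed solution.} Set
\[
\bs_i=\Phi(s_i,\bl),\qquad a_i=\frac1{\bl\,\bs_i}\in(0,1),\qquad b_i=1-a_i=\sqrt{s_i/\bs_i},\qquad A=\sum_ia_i=\bl\eps^2 .
\]
Then $R=A^2/\sum_ia_i^2\ge A/\max_ia_i$. Since $\Phi$ increases in $s$ and $\Phi/s$ decreases in $s$, we have $\max_i a_i/\min_i a_i\le\kappa$, and so $R\ge d/\kappa$. Also $R\ge A$, and Cauchy--Schwarz gives
\[
(d-A)^2\le A\sum_i b_i^2/a_i=A\bl\tr\Sigma_*=A^2\tr\Sigma_*/\eps^2 .
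\]
This proves~\eqref{eq:rank}.

\subsection{Outline}

We first derive an exact equation for $\Sigma_r$ in terms of the adversary's random multiplier (Lemma~\ref{lem:opt}). We then prove Theorem~\ref{thm:gap} by converting the relaxed adversary into a per-sample one. This locates $\Sigma_r$ up to constant factors. Next we compare the multiplier with a weighted chi-square variable (Lemmas~\ref{lem:upper} and~\ref{lem:lower}), which gives the bounds in Theorem~\ref{thm:main}. An example with one non-robust feature shows that they are sharp. Theorem~\ref{thm:align} follows from Lemma~\ref{lem:opt} by exchanging two coordinates of $g$.

\subsection{Proofs}

\subsubsection{The optimality conditions}

\begin{lemma}\label{lem:opt}
The loss~\eqref{eq:exact} has a unique minimizer. It has $\mu_r=\mu_*$ and $\Sigma_r=\diag(\sigma_i)$, with $\sigma_i=\sigma_j$ whenever $s_i=s_j$. Put $t_i=1/\sigma_i$, $t_{\max}=\max_it_i$, and
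\[
f_i(\xi)=\frac{t_i\sqrt{s_i}}{\xi-t_i}\qquad(\xi>t_i).
\]
Almost surely there is a unique $\lambda=\lambda(g)>t_{\max}$ with $\sum_if_i(\lambda)^2g_i^2=\eps^2$. The optimal perturbation of $v$ is $\delta_i=f_i(\lambda)g_i$, and $z=v+\delta$ satisfies
\begin{equation}\label{eq:foc}
z_i=\frac{v_i}{1-t_i/\lambda},\qquad \E z_i^2=\sigma_i,\qquad \E[\lambda^2\delta_i^2]=t_i .
\end{equation}
\end{lemma}

\begin{proof}
For $T=\Sigma^{-1}$, let $H_T(u)=\max_{\|\delta\|\le\eps}(u+\delta)^\top T(u+\delta)$. With $\Delta=\mu_*-\mu$,
\[
2\Loss(\mu,\Sigma)-d\log2\pi=-\log\det T+\E H_T(v+\Delta).
\]
Use a maximizer at $v$ as a perturbation of $v+\Delta$, and its negative as a perturbation of $-v+\Delta$. This gives
\[
H_T(v+\Delta)+H_T(-v+\Delta)\ge2H_T(v)+2\Delta^\top T\Delta .
\]
Since $v$ is symmetric, $\Delta=0$ is the unique best choice for every $T$.

It remains to minimize $F(T)=-\log\det T+\E H_T(v)$. This function is finite and strictly convex on the positive definite cone. It dominates $-\log\det T+\tr(T\Sigma_*)$, whose sublevel sets are compact. Hence $F$ has a unique minimizer $T_r$. The function $F$ is invariant under conjugation by orthogonal matrices that commute with $\Sigma_*$, so $T_r$ commutes with all such matrices. It therefore acts as a scalar on each eigenspace of $\Sigma_*$.

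Suppose that no $g_i$ vanishes. Then $\sum_if_i(\xi)^2g_i^2$ decreases strictly from $\infty$ to $0$ on $(t_{\max},\infty)$, which defines $\lambda$. The function
\[
\delta'\mapsto\sum_it_i(v_i+\delta'_i)^2+\lambda(\eps^2-\|\delta'\|^2)
\]
is strictly concave, and it is stationary at $\delta$ because $t_iz_i=\lambda\delta_i$. It dominates the adversary's objective on the ball and equals it at $\delta$. So $\delta$ is the unique maximizer.

By Danskin's theorem, a maximum of linear functions over a compact set of coefficients is differentiable wherever the maximizer is unique. Here this gives $\partial H_T(v)/\partial t_i=z_i^2$ at $T_r$. The difference quotients are bounded by $(\|v\|+\eps)^2$, so we may differentiate under the expectation. Stationarity of $F$ gives $\E z_i^2=1/t_i$. The last identity in~\eqref{eq:foc} follows from $\lambda\delta_i=t_iz_i$.
\end{proof}

By~\eqref{eq:foc}, we have $\sigma_i>s_i$ and
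\begin{equation}\label{eq:value}
F(T_r)=\log\det\Sigma_r+d .
\end{equation}

\subsubsection{Chi-square estimates}

\begin{lemma}\label{lem:chi}
Let $w$ be a probability vector with $\|w\|_2\le\omega$. Put $Q=\sum_jw_jg_j^2$ and $w_0=0$. For $0\le i\le d$:
\begin{enumerate}
\item[(a)] $\E_iQ=1+2w_i$, \ $\E_i(Q-1)^2=2\|w\|_2^2+8w_i^2$, \ and \ $\E_i(Q-1)^4\le C\omega^4$.
\item[(b)] $\Prob_i(Q\le1-u)\le e^{-u^2/(4\omega^2)}$ for $u\ge0$.
\item[(c)] If $\omega\le1/20$, then $\E_iQ^{-8}\le C$.
\item[(d)] If $i\ge1$, then $\Prob_i(Q\le1)\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
The law of $Q$ under $\Prob_i$ is that of $Q+w_i\chi_2^2$ under $\Prob$, with an independent $\chi^2_2$. Since $\E(g_j^2-1)^2=2$ and $\E(g_j^2-1)^4=60$, every linear combination $X$ of the variables $g_j^2-1$ has $\E X^4\le15(\E X^2)^2$. These two facts give (a).

For $\xi\ge0$ we have $\E_ie^{-\xi Q}\le\prod_j(1+2\xi w_j)^{-1/2}\le e^{-\xi+\xi^2\omega^2}$. Chernoff's bound gives (b). If all $w_j\le1/20$, concavity of the logarithm bounds the product by $(1+\xi/10)^{-10}$. Then (c) follows from $Q^{-8}=\frac1{7!}\int_0^\infty\xi^7e^{-\xi Q}\,d\xi$.

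For (d), let $X=\sum_{j\ne i}w_j(g_j^2-1)$. H\"older's inequality gives $\E|X|\ge(\E X^2/15)^{1/2}$. On the other hand, $\E|X|=2\E X_-\le2(\E X^2)^{1/2}\Prob(X\le0)^{1/2}$. So $\Prob(X\le0)\ge1/60$, which also holds trivially if $X\equiv0$. The event $\{X\le0,\ g_i^2\le1\}$ implies $Q\le1$, and $X$ is independent of $g_i$. Hence $\Prob_i(Q\le1)\ge\frac1{60}\E[g_i^2\mathbf 1\{g_i^2\le1\}]$.
\end{proof}

We also need the numbers $\gamma_k=\E\sqrt{\chi_k^2/k}$. They tend to $1$, and the gamma function formula for the mean of a chi variable gives $\gamma_{k+2}/\gamma_k=(k+1)/\sqrt{k(k+2)}$. Thus
\[
-\log\gamma_k=\frac12\sum_{j=k,k+2,\dots}\log\Big(1+\frac1{j(j+2)}\Big).
\]
The numbers $1/(j(j+2))$ in this sum add up to $1/(2k)$. Therefore
\begin{equation}\label{eq:gamma}
\frac1{4k}-\frac C{k^3}\le-\log\gamma_k\le\frac1{4k}.
\end{equation}

\subsubsection{Two motivating examples}
\label{app:examples}

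\paragraph{Isotropic data.} Let $\Sigma_*=I$ and $\eps=\sqrt d$. Then $\bS=4I$ and $R=d$. By Lemma~\ref{lem:opt}, $\Sigma_r$ is scalar and $\delta=\eps g/\|g\|$. So $\sigma_i=\E(\|g\|+\sqrt d)^2/d=2+2\gamma_d$. By~\eqref{eq:gamma},
\[
\frac{\sigma_i}{\bs_i}=1-\frac1{8d}+O(d^{-2}),\qquad\text{and hence}\qquad \frac12\log\frac{\det\bS}{\det\Sigma_r}\to\frac1{16}.
\]

\paragraph{One dominant feature.} Fix $d$, and let $\Sigma_*=\diag(1,s,\dots,s)$ and $\eps=1$. Then
\[
\sigma_1\le\E(|g_1|+1)^2=2+2\sqrt{2/\pi}<3.6 .
\]
Since $\psi(1,\bl)\le1=\psi(1,1/2)$, we have $\bl\ge1/2$, and so $\psi(s,\bl)\le4/s$. As $s\to\infty$, it follows that $\psi(1,\bl)\to1$ and $\bs_1\to4$. Thus $\sigma_1/\bs_1<0.9$ for large $s$.

\subsubsection{The relaxation gap (Theorem~\ref{thm:gap})}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{Step 1: comparing the values.} Let $\delta'$ be any random vector with $\E\|\delta'\|^2\le\eps^2$. Since $a_i+b_i=1$, we have $(v_i+\delta_i')^2\le v_i^2/b_i+\delta_i'^2/a_i$. Hence
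\[
\E(v+\delta')^\top\bS^{-1}(v+\delta')\le\sum_ib_i+\bl\eps^2=d .
\]
So the relaxed loss of $(\mu_*,\bS)$ is at most $\frac12(\log\det(2\pi\bS)+d)$. No parameters do better, because the relaxed adversary can play $\delta_i'=a_i\sqrt{\bs_i}\,g_i$, which makes $v+\delta'\sim\N(0,\bS)$.

Together with~\eqref{eq:value}, this identifies the gap as $\Gamma$. The relaxed loss dominates $\Loss$, so $\Loss(\mu_*,\bS)-\Loss(\mu_r,\Sigma_r)\le\Gamma$. Now put $\rho_i=\sigma_i/\bs_i$. Playing the perturbation of Lemma~\ref{lem:opt} against $\bS$ gives $F(\bS^{-1})\ge\log\det\bS+\sum_i\rho_i$. Therefore
\[
\Loss(\mu_*,\bS)-\Loss(\mu_r,\Sigma_r)\ge\frac12\sum_i(\rho_i-1-\log\rho_i),
\]
and the right side is the stated Kullback--Leibler divergence.

\emph{Step 2: certificates.} Let $h=h(g)$ satisfy $\sum_ia_ih_i^2=A$ almost surely, and put $\nu_i=\E(b_ig_i+a_ih_i)^2$. The perturbation $\delta_i'=a_i\sqrt{\bs_i}\,h_i$ has $\|\delta'\|^2=A/\bl=\eps^2$ almost surely. Thus
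\[
F(T_r)\ge\sum_i(-\log t_i+t_i\bs_i\nu_i)\ge d+\sum_i\log(\bs_i\nu_i).
\]
By~\eqref{eq:value},
\begin{equation}\label{eq:cert}
2\Gamma\le-\sum_i\log\nu_i .
\end{equation}

\emph{Step 3: the bound $1/8$.} We normalize $g$ on each level set of $a$ and average the results. For $0<\tau<\max_ia_i$, let
\[
I_\tau=\{i:a_i>\tau\},\qquad k_\tau=|I_\tau|,\qquad V_\tau=\frac1{k_\tau}\sum_{j\in I_\tau}g_j^2,
\]
and define
\[
h_i=g_i\Big(\frac1{a_i}\int_0^{a_i}\frac{d\tau}{V_\tau}\Big)^{1/2}.
\]
Then $\sum_ia_ih_i^2=\int k_\tau\,d\tau=A$. For $i\in I_\tau$, symmetry gives $\E[g_i^2/V_\tau]=1$ and $\E[g_i^2/\sqrt{V_\tau}]=\gamma_{k_\tau}$. So $\E h_i^2=1$, and concavity of the square root gives $\E[g_ih_i]\ge a_i^{-1}\int_0^{a_i}\gamma_{k_\tau}d\tau$. With $\theta_i=4a_ib_i\le1$, we obtain
\[
\nu_i\ge(1-\theta_i)+\frac{\theta_i}{a_i}\int_0^{a_i}\frac{1+\gamma_{k_\tau}}2\,d\tau .
\]
By~\eqref{eq:gamma}, $(1+\gamma_k)/2\ge\sqrt{\gamma_k}\ge e^{-1/(8k)}$. Concavity of the logarithm now gives $-\log\nu_i\le\frac{b_i}2\int_0^{a_i}d\tau/k_\tau$. Since $b_i<1-\tau$ for $i\in I_\tau$,
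\[
2\Gamma\le\frac12\int_0^{\max_i a_i}\frac1{k_\tau}\sum_{i\in I_\tau}b_i\,d\tau\le\frac12\int_0^1(1-\tau)\,d\tau=\frac14 .
\]

\emph{Step 4: the bound $1/16+C/\sqrt R$.} By Step~3 we may assume $R\ge400$. Let $w_i=a_i/A$, so that $\|w\|_2^2=1/R$. Let $Q=\sum_iw_ig_i^2$, and use $h=g/\sqrt Q$ in~\eqref{eq:cert}. Summing the identity
\[
(b_ig_i+a_ih_i)^2=b_ig_i^2+a_ih_i^2-a_ib_i(g_i-h_i)^2
\]
and taking expectations gives
\begin{equation}\label{eq:sumnu}
\sum_i(1-\nu_i)=\sum_ia_ib_i\,\E_i(1-Q^{-1/2})^2\ \ge0 .
\end{equation}
We have
\[
(1-Q^{-1/2})^2=\frac{(Q-1)^2}{Q(1+\sqrt Q)^2}\le\frac{(Q-1)^2}4+\frac{|Q-1|^3}{2Q^2},
\]
because the denominator in the middle is at least $4\min\{1,Q^2\}$. H\"older's inequality and Lemma~\ref{lem:chi}(a,c) give
\[
\E_i(1-Q^{-1/2})^2\le\frac1{2R}+2w_i^2+CR^{-3/2}.
\]
Moreover $\sum_ia_ib_i=A-A^2/R\le R/4$. So~\eqref{eq:sumnu} is at most $1/8+C/\sqrt R$.

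It remains to pass to logarithms. Jensen's inequality gives
\[
\nu_i=\E_i(b_i+a_iQ^{-1/2})^2\ge\big(b_i+a_i(1+2w_i)^{-1/2}\big)^2\ge1-2w_i\ge\tfrac12 .
\]
Since~\eqref{eq:sumnu} is nonnegative, it follows that $\sum_i|1-\nu_i|\le2\sum_i(1-\nu_i)_+\le4$. Also $|1-\nu_i|\le\E_i|1-Q^{-1}|\le C/\sqrt R$ by Lemma~\ref{lem:chi}(a,c). Hence $\sum_i(1-\nu_i)^2\le C/\sqrt R$. Finally, $-\log\nu\le(1-\nu)+(1-\nu)^2$ for $\nu\ge1/2$. So $2\Gamma\le1/8+C/\sqrt R$.

The isotropic limit was computed in Appendix~\ref{app:examples}.
\end{proof}

We record a consequence for later use:
\begin{equation}\label{eq:apriori}
\sum_i(\rho_i-1-\log\rho_i)\le\frac14,\qquad\text{and in particular}\qquad\frac25\le\rho_i\le2 .
\end{equation}

\subsubsection{Bounding the multipliers}

Define $\lambda_i=1/(\sigma_i-\sqrt{\sigma_is_i})>t_i$ and $\Lambda=\diag(\lambda_i)$. Then $\sigma_i=\Phi(s_i,\lambda_i)$, which is the formula for $\Sigma_r$ in Theorem~\ref{thm:main}. By~\eqref{eq:foc},
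\begin{equation}\label{eq:ce}
(1-t_i/\lambda_i)^{-2}=\frac1{s_it_i}=\E_i(1-t_i/\lambda)^{-2}.
\end{equation}
The function $\xi\mapsto(1-t_i/\xi)^{-2}$ is convex and strictly decreasing on $(t_i,\infty)$, and $\lambda>t_{\max}$. Hence
\begin{equation}\label{eq:jensen}
t_{\max}\le\lambda_i\le\E_i\lambda .
\end{equation}
Minkowski's inequality applied to $z_i=v_i+\delta_i$ gives a further relation:
\begin{equation}\label{eq:mink}
t_i/\lambda_i^2=\psi(s_i,\lambda_i)=(\sqrt{\sigma_i}-\sqrt{s_i})^2\le\E\delta_i^2 .
\end{equation}

\paragraph{Normalization.} Multiplying $\Sigma_*$ and $\eps^2$ by a common factor multiplies $\Sigma_r$ and $\bS$ by that factor. It divides all multipliers by the same factor and leaves $R$ unchanged. We may therefore assume that the unique root $\xi>t_{\max}$ of $\sum_jf_j(\xi)^2=\eps^2$ is $\xi=1$. In this subsection, set
\[
w_j=\frac{f_j(1)^2}{\eps^2},\qquad Q=\sum_jw_jg_j^2,\qquad p_j=\frac{t_j}{\sum_kt_k},\qquad\eta=\|p\|_2,\qquad m=\E\lambda^2 .
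\]
Both $w$ and $p$ are probability vectors. Summing the last identity of~\eqref{eq:foc} gives $\sum_jt_j=m\eps^2$, so
\begin{equation}\label{eq:tp}
t_j=m\eps^2p_j .
\end{equation}

\begin{lemma}\label{lem:upper}
Almost surely, $\lambda^2$ lies between $1$ and $Q$. Moreover, $1/4\le m\le2$ and $|m-1|\le C\eta$. Each of $\lambda_i$, $\bl$ and $\lambda_i/\bl$ is at most $1+C\eta$.
\end{lemma}

\begin{proof}
The equation defining $\lambda$ is
\[
\sum_jw_jg_j^2\Big(\frac{1-t_j}{\lambda-t_j}\Big)^2=1 .
\]
Each ratio $(1-t_j)/(\lambda-t_j)$ lies between $1$ and $1/\lambda$. So $1$ lies between $Q$ and $Q/\lambda^2$, which is the first claim. In particular $Q-Q^2/4\le\lambda^2\le1+Q$. Since $\E Q=1$ and $\E Q^2\le3$, we get $1/4\le m\le2$.

On the event $\{Q\le1\}$ we have $\lambda\le1$. So~\eqref{eq:ce} and Lemma~\ref{lem:chi}(d) give $1/(s_jt_j)\ge c(1-t_j)^{-2}$. By~\eqref{eq:tp},
\begin{equation}\label{eq:wp}
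w_j=mp_j\,\frac{s_jt_j}{(1-t_j)^2}\le Cp_j .
\end{equation}
Lemma~\ref{lem:chi}(a) now gives $\E_i|Q-1|\le C\eta$ for $0\le i\le d$. Hence $|m-1|\le C\eta$. By~\eqref{eq:jensen}, we also get $\lambda_+:=\max_i\lambda_i\le1+C\eta$.

Summing~\eqref{eq:mink} gives $\sum_i\psi(s_i,\lambda_i)\le\eps^2=\sum_i\psi(s_i,\bl)$. So $\bl\le\lambda_+$. Using~\eqref{eq:mono} twice,
\[
\bl\eps^2=\sum_i\bl\,\psi(s_i,\bl)\ge\sum_i\lambda_+\psi(s_i,\lambda_+)\ge\frac1{\lambda_+}\sum_i\lambda_i^2\psi(s_i,\lambda_i)=\frac{m\eps^2}{\lambda_+}.
\]
Thus $\lambda_i/\bl\le\lambda_+^2/m\le1+C\eta$.
\end{proof}

The lower bound is more delicate, because the integrand in~\eqref{eq:ce} is large when $\lambda$ is close to $t_i$. We control it through the budget that the other coordinates leave over.

\begin{lemma}\label{lem:lower}
There is an absolute constant $\eta_0>0$ with the following property. If $\eta\le\eta_0$ and $\zeta=\eta\sqrt{\log(1/\eta)}$, then $\lambda_i\ge1-\zeta-C\eta$ for every $i$.
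\end{lemma}

\begin{proof}
Take $\eta_0\le1/e$, so that $\zeta^2\le\eta\le\zeta$. If $t_{\max}\ge1-\zeta$, the claim follows from~\eqref{eq:jensen}. We therefore assume that $1-t_j>\zeta$ for all $j$.

We first sharpen~\eqref{eq:wp}. By~\eqref{eq:ce} and Lemma~\ref{lem:upper},
\[
\sqrt{s_jt_j}=1-t_j/\lambda_j\le1-t_j+C\eta .
\]
Hence $w_j\le(1+C_1\eta/\zeta)p_j$ for an absolute constant $C_1$. Put
\[
\omega=(1+C_1\eta/\zeta)\eta,\qquad u=2\omega\sqrt{\log(1/\eta)}=2\zeta+2C_1\eta,\qquad D=(1-u-Q)_+ .
\]
Then $\|w\|_2\le\omega\le C\eta$, and $\omega\le u\le1/20$ if $\eta_0$ is small enough. Note that $\int_u^\infty\tau e^{-\tau^2/(4\omega^2)}d\tau=2\omega^2\eta$. Integrating the tail bound of Lemma~\ref{lem:chi}(b) therefore gives
\begin{equation}\label{eq:D}
u\,\E_kD\le2\omega^2\eta,\qquad\E_kD^2\le4\omega^2\eta\qquad(0\le k\le d).
\end{equation}

Since $\lambda^2\ge\min\{1,Q\}$, we have $1-u\le\lambda^2+D$. Multiply by $\delta_i^2/t_i$ and take expectations. By~\eqref{eq:mink} and~\eqref{eq:foc},
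\begin{equation}\label{eq:key}
\frac{1-u}{\lambda_i^2}\le1+\frac{\E[\delta_i^2D]}{t_i}.
\end{equation}
We show that the last term is at most $C\eta$. Only the event $\{D>0\}$ contributes, and on it $Q\le\lambda^2\le1$.

\emph{Case 1: $t_i>t_{\max}/2$.} As $\lambda\le1$, each coordinate has $\delta_j^2\ge\eps^2w_jg_j^2$. Subtracting these bounds for $j\ne i$ from $\|\delta\|^2=\eps^2$ gives
\[
\delta_i^2\le\eps^2(1-Q+w_ig_i^2)=\eps^2(u+D+w_ig_i^2).
\]
Since $w_i\le u$, \eqref{eq:D} yields $\E[\delta_i^2D]\le8\eps^2\omega^2\eta$. On the other hand, $\max_jp_j\ge\eta^2$ and $m\ge1/4$, so~\eqref{eq:tp} gives $t_i\ge\eps^2\eta^2/8$. The ratio is at most $C\eta$.

\emph{Case 2: $t_i\le t_{\max}/2$.} Now $\lambda-t_i\ge\lambda/2$. Since $s_it_i<1$, we get $\delta_i^2\le4t_ig_i^2/\lambda^2\le4t_ig_i^2/Q$. By~\eqref{eq:D} and Lemma~\ref{lem:chi}(c),
\[
\E[\delta_i^2D]/t_i\le4(\E_iD^2)^{1/2}(\E_iQ^{-2})^{1/2}\le C\eta .
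\]

In both cases~\eqref{eq:key} gives $\lambda_i^2\ge1-2\zeta-C\eta$. Taking square roots and using $\zeta^2\le\eta$ finishes the proof.
\end{proof}

\subsubsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Uniqueness, the value of $\mu_r$ and the formula for $\Sigma_r$ have been established above.

\emph{The bounds.} By~\eqref{eq:apriori}, $\frac15R^{-1/2}\le\eta\le5R^{-1/2}$. So the upper bound in~\eqref{eq:Lambda} follows from Lemma~\ref{lem:upper}.

Let $R_0$ be a large absolute constant. If $R\le R_0$, take $C\ge\sqrt{R_0}$. The lower bound in~\eqref{eq:Lambda} is then trivial, and~\eqref{eq:Sigma} follows from~\eqref{eq:apriori}.

If $R>R_0$, Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\[
1-\zeta-C\eta\le\lambda_i/\bl\le1+C\eta .
\]
By~\eqref{eq:mono}, $\rho_i$ lies between $1$ and $\bl/\lambda_i$. Hence $1-C\eta\le\rho_i\le1+\zeta+C\eta$. This improves our estimate of $\eta$ to $\eta=R^{-1/2}(1+O(\zeta))$. It follows that
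\[
\zeta=\sqrt{\frac{\log R}{2R}}\,(1+O(\zeta))=\sqrt{\frac{\log R}{2R}}+O(R^{-1/2}).
\]
This proves~\eqref{eq:Lambda}, \eqref{eq:Sigma} and the upper bound in~\eqref{eq:sharp}.

\emph{Optimality.} We no longer use the normalization of the previous subsection. Fix $a\in(0,1)$ and $0<\beta<\beta'<1$. Implicit constants below may depend on these three numbers. Let $d=n+1$ and $\zeta_n=\sqrt{\log n/(2n)}$, and choose
\[
a_1=1-n^{-1/2},\qquad a_2=\dots=a_d=a,\qquad s_i=\frac{(1-a_i)^2}{a_i},\qquad\eps^2=\sum_ia_i .
\]
Then $\Phi(s_i,1)=1/a_i$ and $\psi(s_i,1)=a_i$. So $\bl=1$, $\bs_i=1/a_i$ and $R=n+O(1)$.

By Lemma~\ref{lem:opt}, $t_2=\dots=t_d$. By~\eqref{eq:apriori}, $n(\rho_2-1-\log\rho_2)\le1/4$, so $t_2=a+O(n^{-1/2})$. Put $\xi=1-(1-a)\beta\zeta_n$. For large $n$ we have $\xi>t_2$, and
\[
f_2(\xi)^2=\frac{t_2^2s_2}{(\xi-t_2)^2}=a\big(1+2\beta\zeta_n+o(\zeta_n)\big).
\]

Suppose that $t_1\ge\xi$ for infinitely many $n$, and consider only those $n$. Then $\lambda>\xi$ almost surely. With $W=\sum_{i\ge2}g_i^2$, this gives
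\[
\delta_1^2\ge\eps^2-f_2(\xi)^2W .
\]
On the event $\{W\le n(1-2\beta'\zeta_n)\}$, the right side is at least $na\zeta_n(2\beta'-2\beta-o(1))$. This exceeds $\sqrt n$ for large $n$.

The event can be written as $\{(W-n)/\sqrt{2n}\le-\beta'\sqrt{\log n}\}$. We apply Cram\'er's moderate deviation theorem~\cite[Section~XVI.7]{feller}: for a standardized sum of $n$ i.i.d.\ variables whose moment generating function is finite near $0$, the tail probability at a level $o(n^{1/6})$ is asymptotic to the standard Gaussian tail. So the event has probability $n^{-\beta'^2/2+o(1)}$, and
\[
\sigma_1=\E z_1^2\ge\E\delta_1^2\ge n^{(1-\beta'^2)/2-o(1)}\longrightarrow\infty .
\]
This contradicts $\sigma_1=1/t_1\le1/\xi$.

Therefore $t_1<\xi$ for all large $n$, and
\[
\rho_1=a_1/t_1>a_1/\xi=1+\big((1-a)\beta-o(1)\big)\zeta_n .
\]
Since $R=n+O(1)$, a bounded shift of the index meets the constraint in~\eqref{eq:sharp}, and it changes $\zeta_n$ only by a factor $1+o(1)$. Letting $a\to0$ and $\beta\to1$ proves the lower bound in~\eqref{eq:sharp}. As $\bl/\lambda_1\ge\rho_1$, the same example shows that the leading term in~\eqref{eq:Lambda} is optimal.
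\end{proof}

\subsubsection{Contraction and alignment (Theorem~\ref{thm:align})}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
We have already seen that $\sigma_i>s_i$. Fix $i,j$ with $s_i<s_j$. The quantities $\lambda$ and $z_k^2$ depend only on the absolute values of the entries of $g$, so we may take these entries to be positive. Let $g'$ be $g$ with entries $i$ and $j$ exchanged, and let $\lambda',\delta',z'$ be the corresponding quantities from Lemma~\ref{lem:opt}. The vectors $g$ and $g'$ have the same law.

\emph{The order is preserved.} Suppose that $t_i\le t_j$. Then $f_i<f_j$ on $(t_{\max},\infty)$. We claim that $\delta'_j>\delta_i$.

If $\lambda'\le\lambda$, then $\delta_j'=f_j(\lambda')g_i>f_i(\lambda)g_i=\delta_i$. If $\lambda'>\lambda$, then $\delta_i'=f_i(\lambda')g_j<f_j(\lambda)g_j=\delta_j$, and $\delta_k'<\delta_k$ for $k\ne i,j$. The claim then follows from $\|\delta'\|=\|\delta\|$.

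Hence $z_j'=\sqrt{s_j}\,g_i+\delta_j'>z_i>0$. By~\eqref{eq:foc} we get $\sigma_j>\sigma_i$, which contradicts $t_i\le t_j$. So $K:=t_i/t_j=\sigma_j/\sigma_i>1$.

\emph{The ratio contracts.} Suppose that $s_it_i\ge s_jt_j$. Since $t_i>t_j$, we have $t_i\sqrt{s_i}>t_j\sqrt{s_j}$, and so $f_j<f_i$ on $(t_{\max},\infty)$. Consequently,
\[
f_i(K\lambda')=\frac{t_j\sqrt{s_i}}{\lambda'-t_j}<f_j(\lambda'),\qquad
f_j(K\lambda')<f_i(\lambda'),\qquad
f_k(K\lambda')<f_k(\lambda')\quad(k\ne i,j).
\]
It follows that
\[
\sum_kf_k(K\lambda')^2g_k^2<\sum_kf_k(\lambda')^2g_k'^2=\eps^2 .
\]
So $\lambda<K\lambda'$, that is, $t_i/\lambda>t_j/\lambda'$. By~\eqref{eq:foc}, $z_i/\sqrt{s_i}>z_j'/\sqrt{s_j}>0$. Taking second moments gives $\sigma_i/s_i>\sigma_j/s_j$, which contradicts $s_it_i\ge s_jt_j$. So $s_it_i<s_jt_j$, which is the inequality $\sigma_j/\sigma_i<s_j/s_i$.

\emph{Alignment.} Let $\pi_k=\mu_{*,k}^2/\|\mu_*\|^2$, and put
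\[
X_k=\frac{t_k}{\sum_l\pi_lt_l},\qquad Y_k=\frac{s_k^{-1}}{\sum_l\pi_ls_l^{-1}} .
\]
The two cosines in the theorem are $(\sum_k\pi_kX_k^2)^{-1/2}$ and $(\sum_k\pi_kY_k^2)^{-1/2}$. The weights $q_k=\pi_kY_k$ sum to $1$, and $\sum_kq_kX_k/Y_k=1$. Therefore
\begin{align*}
\sum_k\pi_k(X_k^2-Y_k^2)&=\sum_kq_k\Big(\frac{X_k}{Y_k}-1\Big)(X_k+Y_k)\\
&=\frac12\sum_{k,l}q_kq_l\Big(\frac{X_k}{Y_k}-\frac{X_l}{Y_l}\Big)(X_k+Y_k-X_l-Y_l).
\end{align*}
By the first two parts of the proof, $X_k+Y_k$ is a strictly decreasing function of $s_k$, and $X_k/Y_k$ is a strictly increasing one. So every term of the double sum is nonpositive. All terms vanish exactly when $s_k$ is constant on the support of $\pi$, that is, when $\mu_*$ is an eigenvector of $\Sigma_*$.
\end{proof}

\end{document}
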